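\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Sparse Meta-Learning Bounds with One Random Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tian, Liu, Yuan and Liu proved that the generalization gap of a sparse meta-learner is uniformly controlled by its number of non-zero weights, with only logarithmic dependence on the size of the network. We give a shorter proof of their theorem, under the same assumptions and with explicit constants. The proof applies Hoeffding's inequality at a single random sparse vector, drawn independently of the training tasks. If the gap is large at some sparse vector, it is large on a ball around that vector, and the random vector hits this ball with a probability bounded below by a ratio of volumes. No net, covering number, union bound or preliminary result for dense networks is needed. The averaging principle is classical and goes back at least to Salem and Zygmund.
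\end{abstract}

\section{Introduction}

Optimization-based meta-learning~\cite{finn} uses a collection of training tasks to find an initialization from which gradient descent adapts well to a new task. A large network can overfit that collection. Tian et al.~\cite{tian} proposed pruning as a remedy and supported it with a uniform bound. For $M$ training tasks and initializations with at most $k$ non-zero entries out of $p$, their Theorem~1 bounds the generalization gap by $\sqrt{k/M}$ up to a logarithmic factor.

\textbf{Challenge and motivation.} For a fixed initialization, the gap is controlled by Hoeffding's inequality. All the work lies in passing from one initialization to a continuum of them. The proof in~\cite{tian} quotes a covering estimate for a Euclidean ball, transfers it to the class of task losses, and takes a union bound to obtain a lemma for dense networks. It then applies this lemma on each support and takes a second union bound. These steps can be merged, but a finite set of representatives must still be constructed, shown to approximate every sparse vector, and counted.

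\textbf{Our contribution.} We prove the theorem without any such set. We draw one random sparse vector, called the \emph{probe}, and estimate in two ways the probability that the gap is large there. Hoeffding's inequality gives an upper estimate. Lipschitz continuity gives a lower estimate that is proportional to the failure probability of the uniform bound. Comparing the two proves the theorem. The complete argument is in Appendix~\ref{app:main}, and Hoeffding's inequality is the only estimate it quotes.

\section{Related Work}

\textbf{Uniform convergence by discretization.} Combining a net, pointwise concentration and a union bound is the standard short route to bounds of this kind; see~\cite[Section~3.1]{leroux} for a recent account. Baraniuk et al.~\cite{baraniuk} used it on all sparse supports to prove the restricted isometry property. The net is usually a maximal separated set~\cite[Section~4.2]{vershynin} or an explicit grid~\cite[Chapter~27]{ssbd}. Yuan and Li~\cite[Theorem~2]{yuanli} proved a uniform bound closely related to that of~\cite{tian} for sparse empirical risk minimization.

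\textbf{Averaging in place of discretization.} The ideas used here are not new. Salem and Zygmund~\cite{sz} bounded the maximum of a random trigonometric polynomial by noting that it stays comparable to its maximum on an interval and then integrating; see also Kahane~\cite[Chapter~6]{kahane}. Our proof is a tail-probability form of their argument. In learning theory, the relative volume of a neighborhood is the key quantity for Shawe-Taylor and Williamson~\cite{stw} and for Blum and Kalai~\cite{bk}. Integrating a pointwise confidence bound against a prior underlies the PAC-Bayesian theorems of McAllester~\cite{mcallester} and the work of Blanchard and Fleuret~\cite{bf}.

The closest sparse construction is due to Alquier and Lounici~\cite{al}. Their prior picks a random support and then a uniform point in a slightly enlarged $\ell_1$-ball, and they use it to prove an oracle inequality for an exponentially weighted regression estimator. The probe below is the Euclidean, fixed-sparsity version of that prior. What we add is the observation that it yields the theorem of~\cite{tian} directly, without an estimator, a relative entropy or a PAC-Bayesian inequality.

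\section{Method}

\subsection{Problem Setup}

We work in the setting of~\cite{tian}. A task $T$ consists of a finite support set and a finite query set of labeled examples. For a network $f_\theta$ with $\theta\in\mathbb{R}^p$, let $\mathcal{L}^{supp}_T(\theta)$ and $\mathcal{L}^{query}_T(\theta)$ be the averages of the loss $\ell(f_\theta(x),y)$ over these two sets. The training sample $S=(T_1,\dots,T_M)$ consists of independent copies of a random task $T$.

\noindent\textbf{Notation.} We write $\|\theta\|$ for the Euclidean norm, $\|\theta\|_0$ for the number of non-zero entries, and $\log_+x=\max\{\log x,0\}$. For $J\subseteq\{1,\dots,p\}$, the space $\mathbb{R}^J$ consists of the vectors in $\mathbb{R}^p$ that vanish outside $J$. A function on $\mathbb{R}^p$ is $H$-smooth if its gradient is $H$-Lipschitz.

\subsection{Meta-Learning under a Sparsity Constraint}

After one adaptation step of size $\eta\ge0$, the loss on task $T$ is
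\[
F(\theta,T)=\mathcal{L}^{query}_T\bigl(\theta-\eta\nabla\mathcal{L}^{supp}_T(\theta)\bigr).
\]
The population risk, the empirical risk and the gap between them are
\[
\mathcal{R}(\theta)=\mathbb{E}F(\theta,T),\qquad
\mathcal{R}_S(\theta)=\frac1M\sum_{i=1}^MF(\theta,T_i),\qquad
\Delta_S=\mathcal{R}-\mathcal{R}_S .
\]
The model of~\cite{tian} allows at most $k_l$ non-zero weights in layer $l$. This implies $\|\theta\|_0\le k$ with $k=\sum_l k_l$, which is all that we use. Throughout, $1\le k\le p$, the constants $B,G,R$ are positive, and $H\ge0$.

\subsection{Generalization Analysis}

The following is Theorem~1 of~\cite{tian} with explicit constants.

\begin{theorem}\label{thm:main}
Let $\Theta\subseteq\{\theta\in\mathbb{R}^p:\|\theta\|\le R\}$. Suppose that for every $(x,y)$ the function $\theta\mapsto\ell(f_\theta(x),y)$ is $G$-Lipschitz, $H$-smooth and $[0,B]$-valued. Put
\[
A=\sqrt M\,GR(1+\eta H)/B,
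\]
and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ with $\|\theta\|_0\le k$ satisfies
\begin{equation}\label{eq:main}
|\mathcal{R}(\theta)-\mathcal{R}_S(\theta)|\le
B\sqrt{\frac{k\log_+(pA/k)+\log(2/\delta)}{2M}}+\frac{12B}{\sqrt M}.
\end{equation}
\end{theorem}

The bound is printed in~\cite{tian} as $\mathcal{O}(B\sqrt{D/M})$, where
\[
D=k\log(pA/k)+\log(1/\delta).
\]
If $pA/k\ge1$ and $D\ge\log2$, the right side of~\eqref{eq:main} is at most
\[
\bigl(1+12/\sqrt{\log 2}\bigr)B\sqrt{D/M}\le16B\sqrt{D/M}.
\]
In particular, this holds for all $\delta\in(0,1)$ once $pA/k\ge2$.

For the remaining parameters, the logarithms in the printed expression have to be truncated, as they are in~\eqref{eq:main}. To see this, take $M=1$ and a network that ignores $\theta$, with query loss $0$ or $B$ with equal probability. The gap is always $B/2$ in absolute value. Yet every $G>0$ is admissible, including the one that makes $D=0$.

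The classification bound of~\cite{tian} follows as well. Let $\widetilde{\mathcal{R}}(\theta)$ be the expected fraction of query examples that are misclassified after the adaptation step.

\begin{corollary}\label{cor:margin}
Suppose in addition that $\ell$ dominates the zero-one loss, as a margin-based surrogate does. With probability at least $1-\delta$, the difference $\widetilde{\mathcal{R}}(\theta)-\mathcal{R}_S(\theta)$ is at most the right side of~\eqref{eq:main} for every $\theta\in\Theta$ with $\|\theta\|_0\le k$.
\end{corollary}

\begin{remark}
The dense bound in Lemma~1 of~\cite{tian}, on which the original proof rests, is the special case $k=p$ of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Comparison with Existing Proofs}

Table~\ref{tab:compare} compares the probe with the original proof and with the standard alternatives. Among the latter, the simplest that we know takes a single union bound over a net or grid of all sparse vectors.

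\begin{table}[h]
\caption{Steps needed beyond those common to all five routes: the Lipschitz estimate, Hoeffding's bound and $\binom pk\le(ep/k)^k$.}
\label{tab:compare}
\centering
\begin{tabular}{|l|p{8.6cm}|}
\hline
\bf Route & \bf Further steps\\
\hline
Tian et al.~\cite{tian} & Quote the covering number of a ball; transfer it to the loss class; take a union bound over the cover; take another over supports.\\
\hline
One net & Choose a maximal separated set on each support; show that it is a net; pack disjoint balls around it; compare volumes to count it; take a union bound.\\
\hline
One grid & Define a sparsity-preserving rounding; bound its error; count its possible values; take a union bound.\\
\hline
PAC-Bayes~\cite{alquier} & Derive a PAC-Bayesian inequality from Fubini's theorem and the Donsker--Varadhan formula; compute a relative entropy from a volume ratio; tune a temperature; remove the randomization.\\
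\hline
One probe & Compute a volume ratio; apply Fubini's theorem.\\
\hline
\end{tabular}
\end{table}

The net argument converts a volume ratio into a cardinality, and then converts that cardinality into a factor in a probability. For the probe, the volume ratio is already a probability, so both conversions disappear.

The shortcut costs nothing in the resulting estimate. For arbitrary $r,t>0$, the two-sided estimate~\eqref{eq:key} in the proof reads
\[
\mathbb{P}\Bigl(\sup_{\theta\in\Theta,\ \|\theta\|_0\le k}|\Delta_S(\theta)|>t+2G(1+\eta H)r\Bigr)
\le2\binom pk\Bigl(1+\frac Rr\Bigr)^ke^{-2Mt^2/B^2}.
\]
The standard volumetric net gives the same inequality with $1+2R/r$ in place of $1+R/r$.

\section{Conclusion}

The uniform generalization bound for sparse meta-learning follows from concentration at one random point. The dependence on the network size comes from guessing a support, and the remaining logarithm comes from guessing $k$ weights to a prescribed accuracy. The resulting proof keeps the assumptions and the rate of~\cite{tian}, makes the constants explicit, and involves no discretization.

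\begin{thebibliography}{99}

\bibitem{alquier} Alquier, P.: User-friendly introduction to PAC-Bayes bounds. Found. Trends Mach. Learn. \textbf{17}(2), 174--303 (2024)

\bibitem{al} Alquier, P., Lounici, K.: PAC-Bayesian bounds for sparse regression estimation with exponential weights. Electron. J. Stat. \textbf{5}, 127--145 (2011)

\bibitem{baraniuk} Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. \textbf{28}, 253--263 (2008)

\bibitem{bf} Blanchard, G., Fleuret, F.: Occam's hammer: a link between randomized learning and multiple testing FDR control. arXiv:math/0608713 (2006)

\bibitem{bk} Blum, A., Kalai, A.: Universal portfolios with and without transaction costs. In: COLT (1997)

\bibitem{finn} Finn, C., Abbeel, P., Levine, S.: Model-agnostic meta-learning for fast adaptation of deep networks. In: ICML (2017)

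\bibitem{hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{kahane} Kahane, J.-P.: Some Random Series of Functions, 2nd edn. Cambridge University Press (1985)

\bibitem{leroux} Leroux, H., Marcus, J., Roger, J.: A survey on data-dependent worst-case generalization bounds. arXiv:2605.13913 (2026)

\bibitem{mcallester} McAllester, D.A.: Some PAC-Bayesian theorems. In: COLT (1998)

\bibitem{mcshane} McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. \textbf{40}, 837--842 (1934)

\bibitem{sz} Salem, R., Zygmund, A.: Some properties of trigonometric series whose terms have random signs. Acta Math. \textbf{91}, 245--301 (1954)

\bibitem{ssbd} Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)

\bibitem{stw} Shawe-Taylor, J., Williamson, R.C.: A PAC analysis of a Bayesian estimator. In: COLT, pp. 2--9 (1997)

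\bibitem{tian} Tian, H., Liu, B., Yuan, X.-T., Liu, Q.: Meta-learning with network pruning. In: ECCV (2020). arXiv:2007.03219

\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\bibitem{yuanli} Yuan, X.-T., Li, P.: Generalization bounds for high-dimensional M-estimation under sparsity constraint. arXiv:2001.07212 (2020)

\end{thebibliography}

\appendix
\section{Proofs of Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Hoeffding's inequality~\cite{hoeffding}: the average of $M$ independent $[0,B]$-valued random variables differs from its mean by more than $t>0$ with probability at most $2e^{-2Mt^2/B^2}$.

\begin{proof}
As observed in~\cite{tian}, $F(\cdot,T)$ is Lipschitz with constant $\Lambda=G(1+\eta H)$, being a $G$-Lipschitz function of a $(1+\eta H)$-Lipschitz map. Hence $\Delta_S$ is $2\Lambda$-Lipschitz. Put $r=6R/A$ and let $t$ be the first term on the right of~\eqref{eq:main}, so that the whole right side is $t+2\Lambda r$. Let $E$ be the event that~\eqref{eq:main} fails at some $\theta\in\Theta$ with $\|\theta\|_0\le k$. On $E$, we have $|\Delta_S|>t$ at every point within distance $r$ of that $\theta$.

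If $R\le r$, the origin is such a point, so Hoeffding's inequality at the origin gives $\mathbb{P}(E)\le\delta$. Assume therefore that $R>r$, that is, $A>6$.

Independently of $S$, draw a uniform $k$-element set $J\subseteq\{1,\dots,p\}$, and then a uniform point $W$ in the ball of radius $R+r$ about the origin of $\mathbb{R}^J$. Fix $S\in E$ and a violating $\theta$. The set $J$ contains the support of $\theta$ with probability at least $\binom pk^{-1}$. In that case the ball of radius $r$ about $\theta$ in $\mathbb{R}^J$ lies inside the sampling ball, so $W$ falls in it with probability $(r/(R+r))^k$. Conditioning on $S$ for the first inequality, and on $W$ for the second, we obtain
\begin{equation}\label{eq:key}
\mathbb{P}(E)\binom pk^{-1}\Bigl(\frac r{R+r}\Bigr)^k
\ \le\ \mathbb{P}\bigl(|\Delta_S(W)|>t\bigr)\ \le\ 2e^{-2Mt^2/B^2}.
\end{equation}
The right side equals $\delta\,(k/(pA))^k$. Since $\binom pk\le p^k/k!\le(ep/k)^k$ and $1+R/r\le A/3$, it follows that $\mathbb{P}(E)\le(e/3)^k\delta\le\delta$. \qed
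\end{proof}

\begin{remark}
The conditioning in~\eqref{eq:key} is Fubini's theorem and requires no measurable choice of $\theta$. The function $F$ is continuous in $\theta$ and measurable in $T$, hence jointly measurable. By continuity, $E$ is determined by a countable dense set of feasible vectors.
\end{remark}

\begin{remark}
The probe may leave $\Theta$. This is harmless, since the regularity conditions in~\cite{tian} are defined on all of $\mathbb{R}^p$. If $F(\cdot,T)$ is only known to be $\Lambda$-Lipschitz and $[0,B]$-valued on $\Theta$, apply the same proof to its McShane extension~\cite{mcshane},
\[
w\mapsto\min\Bigl\{B,\ \inf_{\theta}\bigl(F(\theta,T)+\Lambda\|w-\theta\|\bigr)\Bigr\},
\]
with the infimum taken over a countable dense subset of $\Theta$. This function agrees with $F(\cdot,T)$ on $\Theta$ and has both properties on $\mathbb{R}^p$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:margin}}

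\begin{proof}
At the adapted parameters, the zero-one loss of each query example is at most its $\ell$-loss. Averaging over examples and tasks gives $\widetilde{\mathcal{R}}(\theta)\le\mathcal{R}(\theta)$ for every $\theta$, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\end{document}
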